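# A sharp threshold and PSPACE-hardness for global convergence of the proximal gradient algorithm in Sharpe ratio maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal gradient algorithm (PGA) of Lin, Cai, Lai and Li converges to a long-only portfolio of maximal Sharpe ratio whenever the initial Sharpe ratio is nonnegative. This condition is easy to verify but not necessary, and we study how far it can be weakened. If the optimal ratio $S^*$ is positive and the regularized covariance matrix has condition number $\kappa>1$, any initial ratio above $-\frac{\kappa+1}{\kappa-1}S^*$ suffices, and this threshold is sharp. In particular, a ratio of at least $-S^*$ always suffices. If the bound $-S^*$ is lowered by the factor $1+2^{-N}$, where $N$ is the number of assets, it becomes PSPACE-hard to decide whether PGA converges to an optimal portfolio. This holds for the equally weighted initial portfolio and for every step size allowed by their convergence theorem. Hence no necessary and sufficient initial-point condition can be checked in polynomial time, unless P = PSPACE. The result concerns the exact iteration without a stopping rule, and the hard instances have exponentially small regularization and exponentially large condition number.

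**Keywords** Fractional optimization · global optimum · proximal gradient algorithm · Sharpe ratio · PSPACE-hardness

**Mathematics Subject Classification** 90C32 · 90C26 · 68Q17

## 1 Introduction

Let $R\in\mathbb R^{T\times N}$ record the returns of $N$ assets over $T$ periods, with sample mean $p\neq0$ and sample covariance $\Sigma$, normalized by $T-1$. For a regularization parameter $\hat\epsilon>0$, put $V:=\Sigma+\hat\epsilon I$. Long-only Sharpe ratio maximization is the fractional problem

$$S^*:=\max_{w\in\Omega}S(w),\qquad S(w):=\frac{p^\top w}{\sqrt{w^\top Vw}},\qquad \Omega:=\{w\ge0:\mathbf 1^\top w=1\}.\tag{1.1}$$

Classical methods for (1.1) include those of Dinkelbach [3] and Pang [11]. Building on [1, 14], Lin, Cai, Lai and Li [10] studied a proximal gradient algorithm (PGA) for minimizing a ratio $f/g$ of smooth convex functions. On (1.1) it reads

$$w^{k+1}=P_\Omega\big(w^k+\alpha D(w^k)\big),\qquad D(w):=p+\lambda(w)Vw,\qquad \lambda(w):=-\frac{p^\top w}{w^\top Vw},\tag{1.2}$$

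where $P_\Omega$ is the Euclidean projection. We call $\alpha$ *admissible* if $0<\alpha<\hat\epsilon/(2N\lambda_1\|p\|_2)$, where $\lambda_1$ is the largest eigenvalue of $V$.

For admissible steps, they prove that the limit is globally optimal if $S(w^0)\ge0$. They also give examples in which this condition fails and PGA still succeeds. One would therefore like to know the best condition of this form, and whether some efficiently verifiable condition describes the successful initial points exactly. We obtain three results.

1. If $S^*>0$ and $V$ has condition number $\kappa>1$, the condition can be relaxed to $S(w^0)>-\frac{\kappa+1}{\kappa-1}S^*$. For each such $\kappa$, PGA can fail at equality (Theorem 1).

2. Deciding whether PGA converges from $w^0=\mathbf 1/N$ to a global optimum is PSPACE-hard, even when $S(w^0)\ge-(1+2^{-N})S^*$. On our instances the answer is the same for all admissible steps. The limiting Sharpe ratio is close to $1$ in one case and close to $-1$ in the other (Theorem 2).

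3. On its way to an optimal portfolio, PGA can drop and repurchase one asset $2^{\Omega(N)}$ times (Corollary 2).

The difficulty lies in predicting the algorithm. When $S^*>0$, problem (1.1) reduces to the convex quadratic program $\min\{v^\top Vv:p^\top v=1,\ v\ge0\}$, which is solvable in polynomial time [8].

The instances in items 2 and 3 have polynomial bit length, but $\hat\epsilon$ and the admissible steps are exponentially small, and $\kappa$ is exponentially large. We analyze (1.2) in exact arithmetic with no stopping rule. We make no hardness claim for well-conditioned data.

Section 2 discusses the closest earlier results. Section 3 proves the threshold, Section 4 proves the hardness result, and Section 5 concludes.

## 2 Related works

### 2.1 Lin, Cai, Lai and Li's approach

The analysis in [10] shifts the numerator so that the theory of Zhang and Li [14] applies. We use the following consequence.

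**Lemma 1** ([10, Lemma 5 and Theorem 3]). *For every $w^0\in\Omega$ and every admissible $\alpha$, the values $S(w^k)$ are nondecreasing, and $w^k$ converges to a critical point of (1.1).*

The vector $D(w)$ is a positive multiple of $\nabla S(w)$, and $w^\top D(w)=0$. Thus $w$ is critical exactly when $D(w)\le0$. In that case $D_j(w)<0$ implies $w_j=0$.

### 2.2 Šíma and Orponen's approach

Šíma and Orponen [12] showed that continuous-time symmetric Hopfield networks can simulate polynomial-space computation, although they have a Lyapunov function. We borrow their idea of driving a computation by a binary counter inside a gradient-like system. Prediction problems are also PSPACE-complete for the simplex method [6] and for online gradient descent [2].

Hopfield networks store bits in stable saturated states. Problem (1.1) has no comparable supply of stable states. For $c<0$, the function $p^\top w-c\sqrt{w^\top Vw}$ is strictly convex on $\Omega$, so every local maximizer with negative Sharpe ratio is one of the $N$ vertices. Our computation is carried out entirely by transient motion.

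### 2.3 Fearnley, Goldberg, Hollender and Savani's approach

These authors proved that finding an approximate KKT point of a smooth function is CLS-complete [4], and that so is finding a KKT point of a quadratic program over a box [5]. Ghosh and Hollender [7] extended the latter result to the simplex. Following Krentel [9], the reduction in [5] uses geometrically decreasing weights to make symmetric interactions act in one direction. We use this device too.

Those results concern finding some KKT point, which is easy for (1.1). Following a prescribed trajectory raises two further obstacles. The initial point is fixed. Moreover, projection onto $\Omega$ subtracts a common amount from all coordinates, so one large coordinate pressing against zero erases all much smaller ones. We use this erasure as the only logic gate of the construction.

## 3 A sharp initial-point condition

Let $\kappa$ be the condition number of $V$, and put $\rho:=\frac{\kappa-1}{\kappa+1}<1$. We write $\mathbf e_j$ for the unit vectors and $\|w\|_V:=\sqrt{w^\top Vw}$.

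**Theorem 1.** *Suppose that $S^*>0$.*

*(i) Every critical point $w$ that is not globally optimal satisfies $\rho S(w)\le-S^*$.*

*(ii) If $\rho S(w^0)>-S^*$, and in particular if $S(w^0)\ge-S^*$, then PGA converges to a globally optimal solution for every admissible $\alpha$.*

*(iii) For every $\kappa>1$, there is an instance with $\rho S(w^0)=-S^*$ on which PGA does not.*

*Proof.* Let $w$ be critical and let $u$ be optimal. Rescale both to have unit $V$-norm, and put $c:=u^\top Vw$. The inequality $u^\top D(w)\le0$ reads $S^*\le cS(w)$. If $S(w)\ge0$, then $w$ is optimal.

Otherwise we use the following case of Wielandt's inequality. Since $u^\top w\ge0$, we have $\|u+w\|_2\ge\|u-w\|_2$, and hence

$$2+2c=\|u+w\|_V^2\ge\kappa^{-1}\|u-w\|_V^2=\kappa^{-1}(2-2c).$$

Thus $c\ge-\rho$, which proves (i). Item (ii) follows from (i) and Lemma 1.

For (iii), take $V_{11}=V_{22}=1$, $V_{12}=-\rho$, $p=(-1,\rho)^\top$ and $w^0=\mathbf e_1$. Then $D(w^0)=0$, $S(w^0)=-1$ and $S(\mathbf e_2)=\rho$. By (i), $S^*=\rho$. ∎

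No such relaxation holds for the whole class of problems in [10]. On $[0,1]$, let $f(x)=\epsilon(1-\frac32x)$ and $g(x)=(1-x)^2+\epsilon$, with $0<\epsilon<\frac13$. Then $x=0$ is a strict local minimizer of $f/g$ with value less than $\epsilon$, while $f(1)/g(1)=-\frac12$.

## 4 Hardness below the threshold

For a CNF formula $\phi(y_1,\dots,y_n)$, define

$$\phi_0:=\neg\phi,\qquad \phi_j(y_{j+1},\dots,y_n):=\neg\exists y_j\,\phi_{j-1}.$$

For odd $n$ we have $\phi_n=\forall y_n\exists y_{n-1}\cdots\forall y_1\,\phi$, so deciding $\phi_n$ is PSPACE-complete [13]. By adding dummy variables, we may assume that $n$ exceeds any absolute constant.

We first evaluate $\phi_n$ on an idealized machine. We then build a market in which PGA follows this machine.

### 4.1 Development of a register machine

**Definition 1.** A *machine* is a list of registers $1,\dots,m$, each of which is a *store* or a *guard*. Register $i$ has a rational affine *drive* $u_i(x)=u_{i0}+\sum_{1\le j<i}u_{ij}x_j$, which involves only stores. It also has a *rank* $r(i)$. The rank equals $i$, except that a store may be given the index of an earlier store as its rank.

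The *run* $\hat x(t)$ and closed sets $B_i\subset\mathbb R$ are defined recursively, with $B_0:=(-\infty,0]$ and $\hat u_i:=u_i(\hat x)$. On $B_{r(i)-1}$ the register is *cleared*, that is, $\hat x_i=0$. On each component $(t',t'')$ of the complement of $B_{r(i)-1}$,

$$\hat x_i(t):=\int_{t'}^t\hat u_i\ \text{ for a store},\qquad \hat x_i(t):=\max_{t'\le\bar t\le t}\int_{\bar t}^t\hat u_i\ \text{ for a guard}.\tag{4.1}$$

A guard $i$ *blocks* at $t\notin B_{i-1}$ if $\hat x_i(t)=0>\hat u_i(t)$. Stores never block. The set $B_i$ is the closure of the union of $B_{i-1}$ and the times at which $i$ blocks.

Thus a guard that is driven against zero clears all registers of higher rank.

**Lemma 2.** *From $\phi$ one can compute in polynomial time an integer $M$, a machine whose size $m\ge n$ is linear in the number of variables and clauses, and a linear form $u_{\rm out}$ in the stores, with the following properties. Here a* phase *is an open interval between consecutive nonnegative multiples of $1/M$.*

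*(i) $B_i$ is the union of $B_{i-1}$ and the closures of the phases throughout which $i$ blocks. On such a phase, with right endpoint $\bar t$, we have $\hat u_i(t)\le t-\bar t$.*

*(ii) Let $i$ be a guard, $t\in[0,\frac18]\setminus B_i$ and $\varrho:=\operatorname{dist}(t,B_i)$. Then either $\hat x_i(t)\ge\varrho$, or $\varrho\le\frac1{2M}$ and $\hat u_i(t)\ge\varrho$.*

*(iii) The function $u_{\rm out}(\hat x(t))$ is nonnegative and vanishes for $t\ge10^{-3}$. Its integral is $1$ if $\phi_n$ is true. It vanishes identically if $\phi_n$ is false.*

*Proof.* We first use phases of length one, and rescale time at the end. Put $L:=2n+2$. The registers are, in order,

$$\tau_L,\sigma_L,\Gamma_L,\ \dots,\ \tau_1,\sigma_1,\Gamma_1,\quad P_0,\mathcal T_0,\quad P_1,Z_1,\mathcal T_1,\ \dots,\ P_n,Z_n,\mathcal T_n,\quad P_{n+1}.$$

Each $\Gamma_l$ is a guard, and each $\mathcal T_j$ is a list of guards, called the *tests of level $j$*. All other registers are stores. The rank of $Z_j$ is the index of $\tau_{2j+2}$, and every other register has its own index as its rank. We identify registers with their values and write $\tau_0:=P_0$.

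*The clock.* Give $\tau_l$ and $P_j$ the drive $1$, and give $\sigma_l$ the drive $2\tau_l$. Then $\sigma_l=\tau_l^2$. Put

$$n_l:=2^l-1,\qquad n_l^-:=\frac{n_l(n_l+3)}{3(n_l+2)}\le n_l-\frac12,\qquad n_l^+:=\frac{(n_l+1)(n_l+3)}{n_l+2}>n_l+1.$$

Give $\Gamma_l$ the drive $(\tau_l-n_l^-)(\tau_l-2^l)$, which is affine in $\tau_l$ and $\sigma_l$. Its integral is $\frac13\tau_l(\tau_l-n_l)(\tau_l-n_l^+)$. Consequently:

- For $\tau_l\le n_l$, we have $\Gamma_l\ge\frac16\min\{\tau_l,n_l-\tau_l\}$.
- For $n_l\le\tau_l<2^l$, the guard blocks, with drive at most $\frac12(\tau_l-2^l)$.
- For $\tau_l>2^l$, its drive is at least $\tau_l-2^l$. Hence $\Gamma_l\ge\frac18$ once $\tau_l\ge2^l+\frac12$.

For $0\le\nu<2^L$, call $(2\nu,2\nu+1)$ *slot* $\nu$, with the last slot extended to $+\infty$. Downward induction on $l$ shows that, for $t>0$, the timer $\tau_l$ is cleared exactly in the gaps preceding the slots $\nu>0$ divisible by $2^l$. In slot $\nu$ we therefore have $\tau_l=t-2^{l+1}\lfloor\nu/2^l\rfloor$. It follows that

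$$\beta_l:=2^{-l-1}(\tau_{l+1}-\tau_l),\qquad 0\le l<L,$$

is the $l$-th binary digit of $\nu$.

*The tests.* Read $y_j$ as $\beta_{2j}$, and put $\chi_j:=1-\beta_{2j+1}+\sum_{l\le2j}\beta_l$. In each slot $\chi_j$ is a nonnegative integer. It vanishes exactly when the lowest nonzero digit of $\nu$ is in position $2j+1$. This happens for at most one $j$, and for no $j$ in the last slot.

Every test has a drive of the form $2E-1$. Level $0$ has one test for each clause, in which $E$ is $\chi_0$ plus the number of true literals of the clause. Level $j\ge1$ has one test, with $E=\chi_j+Z_j$. Give $Z_j$ the drive $2(P_{j-1}-P_j)$, and put $u_{\rm out}:=2(P_n-P_{n+1})$.

Say that a level *fires* when one of its tests blocks. We claim that level $j$ fires exactly in the slots where $\chi_j=0$ and $\phi_j$ is true, and that one test then blocks for the whole slot. This is clear for $j=0$.

Assume the claim for the levels below $j$. In a slot where level $j-1$ fires, $P_{j-1}=t-2\nu$ and $P_j=0$, so $Z_j$ increases by $1$. At all other times $P_{j-1}=P_j$. Hence $Z_j$ counts the firings of level $j-1$ since the last slot divisible by $2^{2j+2}$.

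If $\chi_j=0$ in the current slot, exactly two slots since then had $\chi_{j-1}=0$. They have the current values of $y_{j+1},\dots,y_n$ and the two values of $y_j$. Thus $Z_j=0$ exactly when $\phi_j$ is true, and the claim follows.

A test that is not cleared has a constant drive in each slot, equal to $-1$ if it blocks and at least $1$ otherwise. Also, exactly one slot has $\chi_n=0$.

Finally, multiply all drives and $u_{\rm out}$ by $M:=1000\cdot2^{L+1}$. This speeds up the run by the factor $M$, and (i)–(iii) follow from the properties above. ∎

### 4.2 Construction of the market

Put $\gamma:=10^5$ and $u_{m+1}:=u_{\rm out}-9^{-\gamma}$. Let $A$ be $2$ plus the sum of the absolute values of all coefficients of $u_1,\dots,u_{m+1}$, rounded up. Define

$$N:=2m+5,\quad H:=(2A)^{m+1},\quad \Lambda:=NMH,\quad \eta:=\Lambda^{-c_0m},\quad \delta:=\eta^{m+2},$$

where the integer $c_0$ is a large absolute constant, fixed last. The symbol $O(\cdot)$ hides absolute constants. The symbol $O_*(\cdot)$ hides a fixed power of $\Lambda$ whose exponent does not depend on $c_0$.

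There are five *main assets* $s,d,a,b,h$, and two *register assets* $i^+,i^-$ for each register $i$. Asset $h$ is a hedge against all the others. Put

$$v_i:=\mathbf e_{i^+}-\mathbf e_{i^-}\ (i\le m),\qquad v_{m+1}:=\mathbf e_a-\mathbf e_b,\qquad \ell:=\mathbf 1-2\mathbf e_h,$$

$$z:=\mathbf e_s-5\mathbf e_d+2\mathbf e_a+2\mathbf e_b,\qquad \omega:=\mathbf e_a-\mathbf e_b+16\,\mathbf e_h.$$

Let $v_{ij}:=v_i+\operatorname{sign}(u_{ij})v_j$. Let $c_{i^\pm}:=H\eta^{r(i)}$, except that $c_{i^+}:=0$ when $i$ is a guard. Define

$$W:=12zz^\top+\gamma\omega\omega^\top+\frac12\sum_{1\le j<i\le m+1}|u_{ij}|\,\eta^{i-j}\,v_{ij}v_{ij}^\top,$$

$$q:=5\mathbf e_s+\mathbf e_d-3\mathbf e_a-3\mathbf e_b-8\gamma\mathbf e_h+\sum_{i=1}^{m+1}u_{i0}\eta^iv_i+\sum_{j}c_j(\mathbf e_j-\mathbf e_d),$$

where the last sum runs over the register assets. The market is

$$p:=-\ell+\delta q,\qquad \Sigma:=\ell\ell^\top+\delta W,\qquad \hat\epsilon:=\delta^2.\tag{4.2}$$

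**Proposition 1.** *A rational return matrix with the mean and covariance (4.2) can be computed in polynomial time.*

*Proof.* The matrix $\Sigma$ is given as a nonnegative rational combination of matrices $vv^\top$ with rational $v$. A positive fraction $n_1/n_2=n_1n_2/n_2^2$ is a sum of polynomially many rational squares, since each power of two in the binary expansion of $n_1n_2$ is a sum of at most two squares.

Hence we can write $\Sigma=\sum_{l=1}^K\psi_l\psi_l^\top$ with rational vectors $\psi_l$. Take $T=2K^2+1$ rows: the $2K$ vectors $p\pm K\psi_l$, and copies of $p$. ∎

We next rewrite (1.2) for this market. Put

$$\zeta:=z^\top w,\qquad Y:=\omega^\top w,\qquad x_i:=\frac{v_i^\top w}{2\eta^i},\qquad F:=q+\lambda(W+\delta I)w.$$

Then

$$D=\delta F+(\lambda\,\ell^\top w-1)\,\ell.\tag{4.3}$$

The entries of $q$ and $W$ are $O(1)$. For $w_h\le\frac14$ we have $\ell^\top w\ge\frac12$, and so

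$$\lambda=\frac1{\ell^\top w}+O(\delta),\qquad S=-1+\delta\Big(\frac{q^\top w}{\ell^\top w}+\frac{w^\top Ww}{2(\ell^\top w)^2}\Big)+O(\delta^2).\tag{4.4}$$

In this region, $w^\top D=0$ turns (4.3) into $D=\delta(F-\mu\ell)$, where $\mu:=w^\top F/\ell^\top w$. The entries of $q$, $z$, $\omega$ and $v_i$ outside $h$ sum to zero. Hence the average $\bar F$ of the $F_j$ with $j\ne h$ is $O(\delta)$.

Define the *force* $G:=F+2\mu\mathbf e_h-\bar F\mathbf 1$. It differs from $D/\delta$ by a multiple of $\mathbf 1$, and $\sum_{j\ne h}G_j=0$. With $\Delta:=\alpha\delta\le\delta$, the iteration becomes

$$w_j^{k+1}=\big(w_j^k+\Delta(G_j-\theta)\big)_+,\tag{4.5}$$

where $\theta$ makes the new weights sum to one. We let each step take time $\Delta$. The *rate* of a quantity is its increment divided by $\Delta$.

For $w_h\le1/N$, the forces on register assets are $O_*(\eta)$. Up to errors $O(w_h)+O_*(\eta)$, the other forces are

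$$\begin{gathered}G_s=5+12\zeta,\qquad G_d=1-60\zeta,\qquad G_a=24\zeta-3+\gamma Y,\qquad G_b=24\zeta-3-\gamma Y,\\ G_h=\gamma(2Y^2+16Y-8)+2q^\top w+24\zeta^2.\end{gathered}\tag{4.6}$$

Always $Y\ge-1$, $q^\top w\le5+O_*(\eta)$ and $-5\le\zeta\le2$. Therefore $G_h\le-3\gamma$ whenever $w_h\le1/N$ and $Y\le\frac14$.

If $w_h=0$ and $x_1,\dots,x_{m+1}$ are $O(H)$, we have the finer estimates

$$\begin{aligned}G_{i^\pm}&=c_{i^\pm}\pm\eta^iu_i(x)+O_*(\eta^{i+1})\qquad(i\le m),\\ G_a-G_b&=2\eta^{m+1}\big(2\gamma x_{m+1}+u_{m+1}(x)+O_*(\eta)\big).\end{aligned}\tag{4.7}$$

Indeed, the $(i,j)$ term of $W$ contributes $\eta^i(u_{ij}x_j+|u_{ij}|\eta^{i-j}x_i)v_{ij}$ to $Ww$. Its effect on the earlier register $j$ is only $O_*(\eta^{j+1})$.

Two facts about the projection will be used repeatedly.

**Fact 1.** We have $\theta\le\max_jG_j$. Also, $\theta$ is at least the average of $G$ over any set of assets that contains the support of $w^k$.

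**Fact 2.** Suppose that $w_h=0$ and $Y\le\frac14$. Define the *deficit* of an asset $j\ne h$ as $(-G_j-w_j/\Delta)_+$, and let $\pi$ be the sum of the deficits. Then $\pi/N\le\theta\le\pi$, and $w_h$ remains zero.

Fact 1 follows by summing (4.5). For Fact 2, regard the sum of the right-hand sides of (4.5) as a function of $\theta\ge0$. Its $h$-term vanishes. It equals $1+\Delta\pi$ at $\theta=0$, and its slope lies between $-N\Delta$ and $-\Delta$ while it is positive.

### 4.3 Convergence analysis of PGA

Fix an admissible $\alpha$ and let $w^0=\mathbf 1/N$. We first show that PGA empties all registers.

**Lemma 3.** *Some iterate is supported on $\{s,d\}$ and satisfies $\zeta=\frac18+O_*(\eta)$ and $w_d=\frac7{48}+O_*(\eta)$.*

*Proof.* Consider the maximal initial sequence of steps that leave all register assets positive. Suppose that before such a step, $w_a,w_b,w_h\le1/N$ and $|\zeta|\le\frac1{100}$.

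By Fact 1, the five main assets move at rate $O(1)$. The $2m$ register assets move at rate $-\theta+O_*(\eta)$, so conservation of mass gives $\theta=O(1/N)$. By (4.6), the weights $w_a,w_b,w_h$ fall at rate at least $2$ until they vanish. The rates of $w_s$ and $w_d$ lie in $[4,6]$ and $[0,2]$, respectively.

The quantity $\zeta':=w_s-5w_d=\zeta+O(1/N)$ starts at $-4/N$ and has rate $312\zeta'+O(1/N)$. Gronwall's inequality gives $\zeta=O(1/N)$ for $t\le1$. Since $N$ is large, our supposition persists, and the sequence ends before $t=\frac14$.

At its end, some register asset has weight $O(\Delta)$. The register weights differ from one another by $O_*(\eta)$, so they are all $O_*(\eta)$. Thus $w_s+w_d=1-O(1/N)$. At least $\frac19$ time units have therefore passed, and $w_a=w_b=w_h=0$.

Let $\varepsilon$ be $\eta$ times a sufficiently large fixed power of $\Lambda$. From now on, while $\zeta<\frac18-\varepsilon$, asset $a$ has deficit at least $23(\frac18-\zeta)$. By Fact 2, $\theta\ge23(\frac18-\zeta)/N$, which exceeds all forces except possibly $G_s$ and $G_d$. Initially $\theta\ge2/N$, so the register weights vanish within time $O_*(\eta)$.

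The iterates then stay supported on $\{s,d\}$, and $\zeta=1-6w_d$ increases at rate $3(G_s-G_d)\ge9$. The first iterate with $\zeta\ge\frac18-\varepsilon$ has the stated properties. ∎

We now measure time from the iterate in Lemma 3. Statements about $w$ and $x$ refer to times that are multiples of $\Delta$. Let $t_1$ be the first time with $w_d\le200\Delta$, and let $t_2$ be the last time not exceeding $1$.

**Lemma 4.** *There is $\varepsilon_0=O_*(\eta)$, with $\varepsilon_0\ge\eta$, such that the following hold.*

*(i) For $t\le1$, we have $w_h=0$, $\theta\ge0$ and $Y=O_*(\eta)$, and (4.7) is valid. Each $|x_i|$ grows at rate $O(H)$. For $i\le m$, we have $|u_i(x)|\le H/8$, and $w_{i^\pm}$ and $|G_{i^\pm}|$ are at most $2H\eta^{r(i)}$.*

*(ii) We have $10^{-3}<t_1<\frac1{40}$. On $[\varepsilon_0,t_1)$, only the assets $i^+$ of guards can have positive deficits.*

*(iii) The weights $w_a,w_b$ are positive on $(\varepsilon_0,1]$. All register weights vanish on $[t_1+O_*(\eta),1]$. At time $t_2$, the iterate is supported on $\{a,b\}$.*

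*Proof.* (i) We show by induction over the steps that $w_h=0$ and

$$|x_i|\le(2A)^it\ \text{ for stores},\qquad |x_i|\le Ht\ \text{ for guards},\qquad |x_{m+1}|\le Hte^{2\gamma t}.$$

These bounds give $Y=O_*(\eta)$, so Fact 2 and (4.7) apply. They also give $|u_i(x)|\le A(2A)^{i-1}$.

Subtracting a common number and taking positive parts does not increase the distance between two coordinates. Hence, by (4.7), $|x_i|$ grows at rate at most $(2A)^i$ for a store, $H$ for a guard, and $2\gamma|x_{m+1}|+H$ for $i=m+1$. This closes the induction. The bounds on forces and weights follow from (4.7) and $\theta\ge0$.

(ii) By (4.7), every register asset other than the asset $i^+$ of a guard has positive force. Before $t_1$, asset $d$ has no deficit, since $G_d\ge-120$.

As long as $t<t_1$ and $\zeta\ge\zeta(0)$, formula (4.6) shows that all deficits are $O_*(\eta)$. Hence $\theta=O_*(\eta)$. Then $w_s$ has rate at least $6$, the rate of $w_d$ lies in $[-120,-6]$, and $w_a,w_b$ have rates at least $-O_*(\eta)$. Thus $\zeta$ increases at rate at least $35$ up to time $t_1$.

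The bounds on $t_1$ follow from the rate of $w_d$. Moreover, $G_a$ and $G_b$ exceed $\theta$ by at least $800t-O_*(\eta)$. For a suitable $\varepsilon_0$, this is positive for $t\ge\varepsilon_0$, which proves (ii). It also shows that $w_a,w_b$ are positive on $(\varepsilon_0,t_1]$ and at least $10^{-4}$ at time $t_1$.

(iii) While $w_d\le200\Delta$, all but $O_*(\eta)$ of the mass is on $s,a,b$. Hence $\zeta\ge1-O_*(\eta)$ and $G_d\le-58$. So $w_d$ vanishes within four steps after $t_1$ and remains zero. Fact 2 then gives $\theta\ge58/N$, which empties the registers within time $O_*(\eta)$ and keeps them empty.

On $[t_1,1]$, the forces $G_a,G_b$ are the two largest. They differ by $O_*(\eta)$, and both exceed $G_s+3$. By Fact 1, $w_a$ and $w_b$ lose at most $O_*(\eta)$. Once $d$ and the registers are empty, Fact 1 also gives $\theta\ge G_s+2$. Hence $w_s$ vanishes before $t_2$ and remains zero. ∎

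We next show that PGA follows the run of the machine. A time is *$\varepsilon$-regular* if its distance from every multiple of $1/M$ is at least $\varepsilon$.

**Proposition 2.** *There is an absolute constant $c$ such that, with $\varepsilon_i:=\Lambda^{ci}\varepsilon_0$, the following hold for $1\le i\le m$ and $0\le t<t_1$.*

*(a) If $\operatorname{dist}(t,B_i)\ge\varepsilon_i$, then only the assets $j^+$ of guards $j>i$ can have positive deficits.*

*(b) If $t$ is $\varepsilon_i$-regular and guard $i$ blocks at $t$ in the run, then both assets of every register of rank greater than $i$ have weight zero.*

*(c) If $t$ is $\varepsilon_i$-regular and $i$ is a store, then $|x_i(t)-\hat x_i(t)|\le\varepsilon_i$.*

*Proof.* We use induction on $i$. Lemma 4(ii) is statement (a) for $i=0$. Put $\varepsilon:=\varepsilon_{i-1}$. The exponents hidden below depend neither on $i$ nor on $c$, so one value of $c$ serves for all $i$. We then choose $c_0$ so large that the quantities $O_*(\varepsilon_m)$ that occur are much smaller than $1/M$.

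By (c) for the earlier stores, $u_i(x)=\hat u_i+O_*(\varepsilon)$ at $\varepsilon$-regular times. The other times occupy a total length $O_*(\varepsilon)$. On $[0,1]$, both drives are bounded by $H$, and $\hat u_i$ is $O_*(1)$-Lipschitz on each phase. Hence, for every interval $I\subset[0,t_1)$,

$$\sum_{t\in I}\Delta\,u_i(x(t))=\int_I\hat u_i+O_*(\varepsilon).\tag{4.8}$$

Let $(t',t'')$ be a component of the complement of $B_{r(i)-1}$, and put $J:=[t'+\varepsilon,t''-\varepsilon]\cap[0,t_1)$. Assume that $J$ is nonempty. Both assets of register $i$ vanish at some time in $[t'-2\varepsilon,t']$, either by (b) for an earlier guard or because $t'=0$. By Lemma 4(i), $x_i=O_*(\varepsilon)$ at the first time of $J$. If $i$ is a guard, the same holds for $\xi:=w_{i^+}/\eta^i$.

*Case 1: $i$ is a store.* Register $r(i)$ is also a store. Thus (a) for $r(i)-1$ and Fact 2 give $\theta\le2NH\eta^{r(i)+1}$ on $J$. This is less than $H\eta^{r(i)}/2\le G_{i^\pm}$, so neither asset of register $i$ is truncated in (4.5).

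Hence $x_i$ has rate $u_i(x)+O_*(\eta)$ on $J$, and (4.8) gives $x_i=\hat x_i+O_*(\varepsilon)$ there. At $\varepsilon$-regular times in $B_{r(i)-1}$, both quantities vanish by (b). This proves (c). Statement (a) is inherited from $i-1$.

*Case 2: $i$ is a guard.* Consider a time in $J$. If $i^+$ has no deficit, then $\theta\le2NH\eta^{i+1}$ by (a) for $i-1$. If it has a positive deficit, its next weight is zero for every $\theta\ge0$. In both cases,

$$\xi(t+\Delta)=\big(\xi(t)+\Delta\,[u_i(x(t))+O_*(\eta)]\big)_+.$$

Unrolling this recursion expresses $\xi(t)$ as the maximum of the sums of the increments over the final segments of $J\cap[0,t)$, with the initial value added to the longest sum. Comparison with (4.1) by means of (4.8) gives

$$\xi=\hat x_i+O_*(\varepsilon)\quad\text{on }J.\tag{4.9}$$

To prove (a), let $\operatorname{dist}(t,B_i)\ge\varepsilon_i$ and apply Lemma 2(ii). In the first alternative, (4.9) gives $\xi\ge\varepsilon_i/2\ge2H\Delta$. In the second, $t$ is $\varepsilon_i$-regular and $G_{i^+}\ge\eta^i(\varepsilon_i-O_*(\varepsilon))>0$. Either way, $i^+$ has no deficit.

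To prove (b), let $i$ block throughout a phase ending at $\bar t$. At its $\varepsilon$-regular times, (4.9) and Lemma 2(i) give

$$\xi=O_*(\varepsilon),\qquad G_{i^+}\le\eta^i\big(t-\bar t+O_*(\varepsilon)\big).$$

In the first half of the phase, the latter bound is below $-\eta^i/(4M)$. So $\xi$ reaches zero within time $O_*(\varepsilon)$. From then until $\bar t-O_*(\varepsilon)$, it stays at zero, and Fact 2 gives $\theta\ge\eta^i(\bar t-t)/(2N)$.

Assets of rank greater than $i$ have weights and forces at most $2H\eta^{i+1}$. They therefore vanish within a further time $O_*(\eta)$, and remain zero until $\bar t-O_*(\varepsilon)$. This proves (b). ∎

**Lemma 5.** *At time $t_2$, we have $Y\ge\eta^{m+1}$ if $\phi_n$ is true, and $Y<0$ if $\phi_n$ is false.*

*Proof.* At the first time after $\varepsilon_0$, we have $x_{m+1}=O_*(\eta)$. By Lemma 4(iii) and (4.7), from then until $t_2$,

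$$x_{m+1}(t+\Delta)=(1+2\gamma\Delta)\,x_{m+1}(t)+\Delta\big(u_{\rm out}(x(t))-9^{-\gamma}+O_*(\eta)\big).$$

Each input to this recursion is amplified by a factor between $1$ and $e^{2\gamma}$. Moreover,

$$\sum_{t\le t_2}\Delta\,\big|u_{\rm out}(x(t))-u_{\rm out}(\hat x(t))\big|=O_*(\varepsilon_m).$$

Before $t_1$, this follows from Proposition 2(c). After $t_1$, it follows from Lemma 2(iii) and Lemma 4(iii).

If $\phi_n$ is true, we obtain $x_{m+1}(t_2)\ge1-(e^2/9)^\gamma-O_*(\varepsilon_m)\ge\frac12$. If it is false, we obtain $x_{m+1}(t_2)\le-\frac12\,9^{-\gamma}+O_*(\varepsilon_m)<0$. Since $Y=2\eta^{m+1}x_{m+1}$, the lemma follows. ∎

It remains to show that this small difference decides the limit.

**Theorem 2.** *From $\phi$ one can compute in polynomial time a rational instance $(R,\hat\epsilon)$ of (1.1) such that, for $w^0=\mathbf 1/N$,*

$$|S^*-1|\le2^{-N},\qquad S(w^0)\ge-(1+2^{-N})S^*,$$

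*and the following hold for every admissible $\alpha$.*

*(i) If $\phi_n$ is false, PGA reaches a vertex in finitely many steps and stays there. This vertex is a strict local maximizer with Sharpe ratio less than $-S^*$.*

*(ii) If $\phi_n$ is true, PGA converges to a globally optimal solution.*

*Proof.* We use the market (4.2) and Proposition 1. By (4.6), the force $G_b$ is strictly the largest at $\mathbf e_b$. Hence $D_j(\mathbf e_b)<0$ for $j\ne b$, and $\mathbf e_b$ is a strict local maximizer.

By (4.4), $S(\mathbf e_b)$ and $S(w^0)$ both equal $-1+O(\delta)$. Directly, $S(\mathbf e_h)=1-O(\delta)$. Theorem 1(i) gives $S(\mathbf e_b)<-S^*$, so $S^*=1+O(\delta)$. This proves the displayed bounds.

On the edge spanned by $\mathbf e_a$ and $\mathbf e_b$, we have $\zeta=2$, and Fact 1 gives $\theta\ge45-O_*(\eta)$. If also $Y\le\frac14$, all forces other than $G_a,G_b$ are below $30$, so the next iterate lies on the edge. The new value of $Y$ is then $Y+\Delta(G_a-G_b)$, truncated to $[-1,1]$. On this edge,

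$$G_a-G_b=2\gamma'Y-2\cdot9^{-\gamma}\eta^{m+1}+O(\delta)\tag{4.10}$$

for a number $\gamma'\ge\gamma$.

If $\phi_n$ is false, Lemma 5 and (4.10) show that $Y$ decreases at rate at least $9^{-\gamma}\eta^{m+1}$ until $\mathbf e_b$ is reached. This proves (i).

Suppose that $\phi_n$ is true. Then $Y$ increases at rate at least $\eta^{m+1}$ until some iterate on the edge has $Y>\frac14$. By (4.4) and Lemma 1, this iterate and all later ones satisfy $S>-1+3000\,\delta$.

No point with $|Y|\le\frac18$ has so large a Sharpe ratio. At such a point, $16w_h\le\frac18+1-w_h$, so $w_h\le\frac9{136}$ and $(\ell^\top w)^2>\frac34$. Then (4.4) gives

$$S\le-1+\delta\Big(6+\frac23\Big(301+\frac\gamma{64}\Big)\Big)<-1+1300\,\delta.$$

The iterates cannot jump across this slab either. Indeed, $\|D\|_2\le2\|p\|_2\lambda_1/\hat\epsilon$ on $\Omega$, so every admissible step has length at most $1/N$ and changes $Y$ by at most $17/N$. Hence the limit $w^*$ satisfies $Y\ge\frac18$.

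Assume that $w^*$ is not optimal. By Theorem 1(i),

$$\lambda(w^*)=-S(w^*)/\|w^*\|_V\ge1-O(\delta).$$

For $j\notin\{a,h\}$, formula (4.3) gives

$$\delta^{-1}(D_a-D_j)=F_a-F_j\ge-9+\lambda(\gamma Y-421)>0.$$

Since $D_a\le0$, we obtain $D_j<0$ and hence $w_j^*=0$. So $w^*$ is supported on $\{a,h\}$, which implies $Y\ge1$ and $\zeta\ge0$. Since $\ell_a+\ell_h=0$,

$$\delta^{-1}(D_a+D_h)=F_a+F_h\ge-4-8\gamma+\lambda(17\gamma-1)>0.$$

This contradicts $D(w^*)\le0$ and proves (ii). ∎

**Corollary 1.** *Let PGA start at $\mathbf 1/N$ with an admissible step, for example the step $0.99\,\hat\epsilon/(2N\lambda_1\|p\|_2)$ used in [10]. Given rational $(R,\hat\epsilon)$ with $S^*>0$ and $S(\mathbf 1/N)\ge-(1+2^{-N})S^*$, it is PSPACE-hard to decide whether the limit is globally optimal, and also whether its Sharpe ratio is positive.*

Thus no exact criterion for success can be evaluated in polynomial time unless P = PSPACE. Nor can every successful run have a polynomially checkable certificate, unless NP = PSPACE.

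**Corollary 2.** *For infinitely many $N$, there is an instance of bit length polynomial in $N$ on which PGA, started at $\mathbf 1/N$ with any admissible step, converges to a global optimum after dropping and repurchasing one asset $2^{\Omega(N)}$ times.*

*Proof.* Take a formula with $O(n)$ clauses for which $\phi_n$ is true, so that $N=O(n)$. Let $i$ be the register $P_0$. By Proposition 2(c), $w_{i^+}>0$ near the middle of the first phase of each of the $2^{2n+2}$ slots. By Proposition 2(b), $w_{i^+}=0$ near the middle of each gap between slots. All these times precede $10^{-3}<t_1$. ∎

## 5 Conclusion

For Sharpe ratio maximization with $S^*>0$ and $\kappa>1$, the initial-point condition of [10] can be relaxed to $S(w^0)>-\frac{\kappa+1}{\kappa-1}S^*$, and this threshold is sharp. Exponentially close to the threshold, deciding whether PGA succeeds is already PSPACE-hard, from equal weights and for all admissible steps. The obstruction is easy to avoid in practice, since starting from any asset with positive mean return guarantees success.

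Our hard instances are nearly singular. We do not know whether the hardness persists for bounded condition number, or whether the unrestricted prediction problem belongs to PSPACE.
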